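# The Limits of Bounded-Width Formulas for DAG-based Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the choice model of Jagabathula, Mitrofanov and Vulcano, a customer draws a multinomial logit (MNL) ranking of $n$ products, conditioned on a directed acyclic graph (DAG) of her strong preferences. Those authors approximate likelihoods and purchase probabilities in closed form. Their asymptotic guarantees require $\Delta=o(n^{-2})$, where $\Delta$ bounds the ratio of a product's weight to the weight of any ancestor. We determine how far such guarantees can be extended by any *formula of width $k$*: an expression of arbitrary length that uses $k$ product indices and does not refer to product labels. For fixed $k\ge2$ and $\Delta\le 1$, the best worst-case total variation error of the predicted purchase tends to 0 if and only if $n\Delta\to0$. It tends to 1 if and only if $n\Delta\to\infty$. With equal weights, this complete failure occurs on DAGs of height two and persists up to width $c\log n$ for a constant $c>0$. When $n\Delta=\theta\le1$ is fixed and $n$ is large, the best worst-case error in the log-likelihood has order exactly $\theta^k$. The lower bounds need no complexity assumption, but they do not apply to sampling methods.

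*Key words*: choice models, multinomial logit, partial orders, linear extensions, lower bounds

## 1. Introduction

A retailer who personalizes promotions must predict what each customer will buy. Jagabathula and Vulcano (2018) proposed summarizing a customer's purchase history by a DAG and conditioning a population-level MNL model on it. Jagabathula, Mitrofanov and Vulcano (2022), henceforth JMV, developed this proposal into a complete procedure for running promotions.

Exact probabilities in this model are hard to compute, so the procedure relies on two closed-form substitutes. One approximates the likelihood of a DAG, and the other approximates the purchase probabilities. JMV prove that both become exact when the MNL weights fall steeply along the edges of the DAG.

It is natural to hope that a better formula would remove this condition. One could correct for shared descendants, iterate a system of equations to a fixed point, or train a graph neural network. We show that, as long as the number of indices stays bounded, such refinements can relax the condition by a factor of $n$ and no further. Beyond that point there are customers whose choice of brand is almost certain, and to whom the formula assigns almost no chance of making that choice.

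### 1.1. Summary of results

Let $n$ be the number of nodes, let each weight be at most $\Delta\le1$ times the weight of every ancestor, and put $\theta=n\Delta$. We measure a formula by its *width*, the number of product indices that it uses. Both approximations of JMV have width two.

Our main result is a construction (Proposition 2). For an absolute constant $C$, if $\theta\ge C^k s\log(s/\epsilon)$, there are $s$ customers and $s$ disjoint groups of products, which we call brands. Customer $i$ buys brand $i$ with probability at least $1-\epsilon$, yet every formula of width $k$ makes the same prediction for all of them.

We match this construction with a new predictor of width two, and we also find the exact range of the JMV predictor. For fixed $k\ge2$, the worst-case total variation error behaves as follows.

| Range of $\Delta$ | JMV predictor | Best formula of width $k$ |
|---|---|---|
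| $o(1/(n\log n))$ | tends to 0 | tends to 0 |
| $\Omega(1/(n\log n))$ and $o(1/n)$ | bounded away from 0 | tends to 0 |
| $\Theta(1/n)$ | bounded away from 0 | bounded away from 0 and 1 |
| $\omega(1/n)$ | tends to 1 | tends to 1 |

For the likelihood, we find the value of each additional index. At fixed $\theta\le1$ and large $n$, the best worst-case logarithmic error at width $k$ is of order $\theta^k$, with constants depending only on $k$ (Proposition 1). Finally, when weights are unrestricted, no formula of fixed width can always tell whether a customer needs a coupon (Corollary 2).

### 1.2. Related literature

Our work connects two literatures. The first concerns computation with partial orders. With equal weights, the likelihood of a DAG is its number of linear extensions divided by $n!$. Computing this number is #P-hard (Brightwell and Winkler 1991), even at height two (Dittmer and Pak 2018). Akcay et al. (2026) prove that exact conditional MNL choice probabilities are also hard to compute. These results do not limit approximation, and uniform linear extensions can in fact be sampled in expected polynomial time (Huber 2006). Among deterministic estimates, the equal-weight case of the JMV lower bound is the inequality of Björner and Wachs (1989). The entropy bounds of Kahn and Kim (1995) are accurate within a factor $e^{O(n)}$.

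The second literature concerns expressions with few variables. Our formulas are essentially the tensor language of Geerts and Reutter (2022), who show that it contains the standard graph neural networks. Cai, Fürer and Immerman (1992) constructed pairs of graphs that such expressions cannot separate, and we use Fürer's (2001) version of their graphs. Our Lemma A1 adapts the known argument of Hella (1996) and Dawar and Richerby (2007), and we claim no novelty for it.

The closest lower bounds are those of Dawar and Wilsenach (2020), for the exact number of perfect matchings, and of Atserias and Dawar (2019), for approximating NP-hard optimization problems. Our target is a probability that is easy to estimate by sampling, and we exclude even a rough estimate of it. Two steps make this possible:

- We derive an identity of constant sign for the difference between two likelihoods. Roberson (2022) has an analogous inequality for homomorphism counts.
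- We convert this small difference into an almost certain purchase.

We know of no earlier lower bound against a general class of approximations for this choice model, or for precedence probabilities in uniform linear extensions.

## 2. Model description

We first recall the choice model, then define formulas and their errors, and finally discuss the scope of the definition.

### 2.1. Modeling framework

An *instance* consists of a DAG $D$ on a set $\mathcal N$ of $n$ nodes, weights $v_a>0$, and a nonempty offer set $S\subseteq\mathcal N$. Edges point from more preferred to less preferred nodes. We write $A(b)$ for the set of strict ancestors of $b$, and $\Psi(a)$ for $a$ together with its descendants. The *heads* $h_D(S)$ are the nodes of $S$ with no ancestor in $S$. A DAG has *height two* if it has no directed path on three nodes.

Give each node an independent exponential *clock* $X_a$ of rate $v_a$. Sorting the clocks in increasing order produces the MNL (Plackett–Luce) ranking. We say that $D$ *holds* if $X_a<X_b$ whenever $a\in A(b)$. The likelihood and the purchase probabilities are
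$$\lambda(D)=\Pr(D\text{ holds}),\qquad f(a)=\Pr\Big(X_a=\min_{b\in S}X_b\ \Big|\ D\text{ holds}\Big).$$
With $v(T)=\sum_{a\in T}v_a$, the approximations used by JMV are
$$\tilde\lambda(D)=\prod_{a\in\mathcal N}\frac{v_a}{v(\Psi(a))},\qquad \hat f(a)=\frac{\mathbb 1[a\in h_D(S)]\;v(\Psi(a))}{\sum_{b\in h_D(S)}v(\Psi(b))}.$$

For $0<\Delta\le1$, let $\mathcal I(n,\Delta)$ be the set of $n$-node instances in which $v_b\le\Delta v_a$ whenever $a\in A(b)$. Throughout, $\theta=n\Delta$ and $H_n=\sum_{j\le n}1/j$.

### 2.2. Formulas and their errors

Fix $k$ index symbols, each ranging over $\mathcal N$. The *formulas of width $k$* are generated by three rules.

1. For indices $a,b$, the weight $v_a$ is a formula. So are the indicators of $a\in S$, of $a=b$, of $a\in A(b)$, and of $(a,b)$ being an edge.
2. Any function of a finite or countable list of formulas is a formula.
3. The multiset of values of a formula, as one index ranges over $\mathcal N$, is a formula in which that index is no longer free.

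Values may lie in any set, indices may be reused, and the formula may depend on $n$ and $\Delta$. Rules 2 and 3 give sums, products and maxima over nodes.

A *predictor* is a formula $g$ with one free index whose values form a probability vector on $S$. A *likelihood formula* is a positive formula $F$ that has no free index and does not use $S$. The total variation distance is
$$d(f,g)=\max_{T\subseteq S}|f(T)-g(T)|=1-\sum_{a\in S}\min\{f(a),g(a)\}.$$
We study the best worst-case errors at width $k$:
$$P_k(n,\Delta)=\inf_g\sup_{\mathcal I(n,\Delta)}d(f,g),\qquad L_k(n,\Delta)=\inf_F\sup_{\mathcal I(n,\Delta)}\big|\log F-\log\lambda(D)\big|.$$

### 2.3. Discussion of the definition

There is no limit on the length of a formula or on the functions that it applies. Integrals are allowed, as are limits of iterations. The class contains $\tilde\lambda$ and $\hat f$ at width two. It also contains every message-passing scheme that starts from the weights and the offer set and treats nodes alike.

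The essential restriction is that a formula cannot break ties between nodes by their labels or at random. Sampling is therefore outside the class. So is the greedy choice of a spanning forest that JMV use for their upper bound.

## 3. Theoretical analysis

We describe the construction behind the lower bounds, apply it to the likelihood, and then turn to prediction. Complete proofs are in the Appendix.

### 3.1. Two DAGs that formulas cannot separate

Let $B$ be a connected bipartite graph with sides $R$ and $K$ and minimum degree at least two. Write $E(u)$ for the set of edges at a vertex $u$. For $p\in\mathbb F_2^{R\cup K}$, define a DAG $G(p)$ of height two as follows.

- Each vertex $u$ of $B$ gives a *class* of nodes $(u,z)$, one for each $z\in\mathbb F_2^{E(u)}$ whose coordinates sum to $p_u$.
- For each edge $e=rc$ of $B$, with $r\in R$ and $c\in K$, there is an edge $(r,y)\to(c,z)$ whenever $y_e=z_e$.
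- The roots, which are the nodes over $R$, have weight 1. The sinks, which are the nodes over $K$, have weight $w\in(0,1]$.

Fix $c_0\in K$, with indicator vector $\mathbf 1_{c_0}$. Our two *gadgets* are $G(0)$ and $G(\mathbf 1_{c_0})$. Each has $N=\sum_u2^{\deg u-1}$ nodes.

If $B$ is sufficiently well connected, formulas of width $k$ cannot separate the gadgets (Lemma A1). Their likelihoods nevertheless differ by at least $e^{-3N}w^{|K|}$ (Lemma A2).

For example, let $B$ be a 4-cycle. One gadget consists of two disjoint 4-cycles, and the other is an 8-cycle, with roots and sinks alternating. They have 1120 and 1088 linear extensions, respectively.

### 3.2. Limits for the likelihood of a DAG

Let $M_b=\max_{a\in A(b)}X_a$, with the convention $\max\emptyset=0$. Its unconditional mean is
$$\mu_b=\int_0^\infty\Big(1-\prod_{a\in A(b)}(1-e^{-v_at})\Big)\,dt .$$
We interpret $\mu_b$ as the time that $b$ spends waiting for its ancestors. Define
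$$W=\sum_bv_b(M_b-\mu_b),\qquad \lambda_k=\exp\Big(-\sum_bv_b\mu_b\Big)\cdot\max\Big\{1,\ \sum_{j=0}^{k-1}\frac{\mathbb E(-W)^j}{j!}\Big\}.\tag{1}$$
The next result shows that $\lambda_k$ has the best possible order of error at its width.

**Proposition 1.** *For each $k\ge2$ there are $c_k,C_k>0$ such that the following hold for all $n\ge k2^k$ and $\Delta\in(0,1]$.*

*(a) If $\theta\le1$, then*
$$c_k\theta^k\ \le\ L_k(n,\Delta)\ \le\ C_k\theta^k+2\theta^2H_n/n .$$
*The formula $\lambda_k$ has width $k$ and satisfies the upper bound.*

*(b) If $\theta\ge1$, then $L_k(n,\Delta)\ge c_k\theta$.*

The exponent $k$ has a simple source. A term of order $j$ involves $j$ nodes and one more index that runs over their ancestors, so width $k$ captures every order below $k$. The gadgets over the complete bipartite graph $K_{k,k}$ already differ at order $k$.

### 3.3. Limits for the prediction of purchases

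Purchase probabilities are ratios of likelihoods, so one might expect the errors to cancel. Our main result shows that they need not.

**Proposition 2.** *There is an absolute constant $C\ge1$ with the following property. Let $k,s\ge2$ be integers, let $\epsilon\in(0,1/2]$ and $\Delta\in(0,1]$, and suppose that*
$$n\Delta\ge C^ks\log(s/\epsilon).$$
*Then $\mathcal I(n,\Delta)$ contains $s$ instances of height two, with a common offer set partitioned into $S_1,\dots,S_s$, such that:*

*(a) in instance $i$, the customer buys from $S_i$ with probability at least $1-\epsilon$;*

*(b) at each offered node, every formula of width $k$ with one free index has the same value in all $s$ instances.*

*If $\Delta=1$, all weights equal 1.*

We sketch the proof. Each brand $S_j$ is placed below the roots of many copies of one gadget. The roots delay the brand's first clock, while the brand's total weight advances it, so this clock concentrates near a balance point. We choose the size of the brand so that the two gadgets give different balance points. In instance $i$, only brand $i$ receives the gadget with the earlier one.

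Part (b) applies to bounds as well as to predictors. Suppose that $\underline f\le f\le\overline f$ are universally valid bounds of width $k$. On these instances, $\underline f$ sums to at most $\epsilon$ over each brand, and $\overline f$ sums to at least $1-\epsilon$.

For the matching positive result, we start each head's clock after its mean waiting time. This gives the *delayed logit* predictor, which has width two:
$$g^*(a)=\mathbb 1[a\in h_D(S)]\int_{\mu_a}^\infty v_a\exp\Big(-\sum_{b\in h_D(S)}v_b\,(t-\mu_b)_+\Big)dt .$$

**Proposition 3.** *Let $\Delta\le1/2$ and $u=2\theta+2\theta^2$. On every instance in $\mathcal I(n,\Delta)$,*
$$d(f,g^*)\le1-\exp(-\theta^2-u-ue^u).$$
*In particular, the error is $O(\theta)$ for $\theta\le1$.*

Together, the construction and the predictor locate the threshold.

**Corollary 1.** *For all $k\ge2$, $\Delta\in(0,1]$ and $\theta\ge3$,*
$$P_k(n,\Delta)\ge1-\frac{8C^k\log\theta}{\theta}.\tag{2}$$
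*Now fix $k\ge2$ and let $n\to\infty$, with $\Delta=\Delta_n\in(0,1]$. Then $P_k\to0$ if and only if $n\Delta\to0$, and $P_k\to1$ if and only if $n\Delta\to\infty$.*

A uniform guess over $S$ always has error at most $1-1/n$. With equal weights, (2) shows that every predictor of fixed width has worst-case error $1-O(\log n/n)$. The error still tends to 1 for all $k\le c\log n$, where $c>0$ is an absolute constant.

The JMV predictor stops a logarithmic factor short of the threshold.

**Proposition 4.** *As $n\to\infty$, the worst-case value of $d(f,\hat f)$ over $\mathcal I(n,\Delta_n)$ tends to 0 if and only if $n\Delta_n\log n\to0$.*

The guarantee in JMV's Proposition 4 is of a somewhat different kind. It is multiplicative, and it also requires weight separation between the predicted product and the rest of the offer set. Ours is in total variation and requires separation only within $D$.

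## 4. Consequences for personalized promotions

In the promotion model of JMV, each product has a promoted copy that is preferred to its full-price copy, and there is a no-purchase option $a_0$. The lower bound already affects the decision for a single product. In this section we do not require weight separation.

**Corollary 2.** *For $k\ge2$ and $\epsilon\in(0,1/2]$, there are two customers with DAGs on $2^{O(k)}\log(1/\epsilon)$ nodes, and one available product, such that:*

*(a) both customers buy the product with certainty when it is promoted;*

*(b) at full price, the first buys with probability at least $1-\epsilon$ and the second with probability at most $\epsilon$;*

*(c) under either offer, every predictor of width $k$ makes the same prediction for both.*

A deterministic policy that sees the customer only through these predictions must treat the two alike. Suppose that a sale earns 1 at full price and $\sqrt\epsilon$ on promotion. Then the policy earns at most a fraction $2\sqrt\epsilon$ of the optimal revenue from one of the two customers.

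## 5. Conclusions and future work

Formulas of bounded width can be made asymptotically exact throughout the range $\Delta=o(1/n)$, and two indices suffice. When $n\Delta\to\infty$, no fixed number of indices keeps the worst-case prediction error away from 1. A general guarantee in that range must therefore use growing width, tie-breaking, randomness, or further assumptions on the DAGs. On the equal-weight instances of Proposition 2, a single sampled ranking identifies the correct brand with probability at least $1-\epsilon$.

**Limitations and future research.**

- **Realistic DAGs.** Our constants are large, and our instances are not meant to resemble grocery data. The results do not contradict the empirical findings of JMV.
- **Distinct weights.** The instances have repeated weights, as they must: a discontinuous formula could use distinct weights as labels. For formulas that are continuous in the weights, the failure survives sufficiently small perturbations.
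- **Growing width.** With equal weights, nontrivial prediction needs width $\Omega(\log n)$. We do not know whether polylogarithmic width suffices.

## References

Akcay Y, Berbeglia G, Lin YS (2026) Estimation, prediction, and assortment optimization for Markov chain choice models with panel data. arXiv:2607.09817.

Atserias A, Dawar A (2019) Definable inapproximability: New challenges for Duplicator. *J. Logic Comput.* 29.

Björner A, Wachs M (1989) $q$-hook length formulas for forests. *J. Combin. Theory Ser. A* 52.

Bollobás B (1988) The isoperimetric number of random regular graphs. *European J. Combin.* 9.

Brightwell G, Winkler P (1991) Counting linear extensions. *Order* 8.

Cai JY, Fürer M, Immerman N (1992) An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.

Dawar A, Richerby D (2007) The power of counting logics on restricted classes of finite structures. *Proc. CSL*.

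Dawar A, Wilsenach G (2020) Symmetric arithmetic circuits. arXiv:2002.06451.

Dittmer S, Pak I (2018) Counting linear extensions of restricted posets. arXiv:1802.06312.

Fürer M (2001) Weisfeiler-Lehman refinement requires at least a linear number of iterations. *Proc. ICALP*.

Geerts F, Reutter JL (2022) Expressiveness and approximation properties of graph neural networks. *Proc. ICLR*.

Harris TE (1960) A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

Hella L (1996) Logical hierarchies in PTIME. *Inform. and Comput.* 129.

Huber M (2006) Fast perfect sampling from linear extensions. *Discrete Math.* 306.

Jagabathula S, Mitrofanov D, Vulcano G (2022) Personalized retail promotions through a DAG-based representation of customer preferences. *Oper. Res.* 70.

Jagabathula S, Vulcano G (2018) A partial-order-based model to estimate individual preferences using panel data. *Management Sci.* 64.

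Kahn J, Kim JH (1995) Entropy and sorting. *J. Comput. System Sci.* 51.

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Roberson DE (2022) Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.

Seymour PD, Thomas R (1993) Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B* 58.

Shaked M, Shanthikumar JG (2007) *Stochastic Orders* (Springer).

Stanley RP (1986) Two poset polytopes. *Discrete Comput. Geom.* 1.

# Appendix

## A1. Preliminaries

We use three published facts.

- **Prékopa (1973).** Integrating out some of the variables of a log-concave function leaves a log-concave function.
- **Harris (1960).** Two square-integrable functions of independent real random variables are nonnegatively correlated if both are nondecreasing, or both nonincreasing, in every variable.
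- **Bollobás (1988).** There are $\alpha>0$ and $\nu_0\ge4$ such that, for each even $\nu\ge\nu_0$, some cubic graph on $\nu$ vertices has at least $\alpha|U|$ edges leaving every set $U$ of at most $\nu/2$ vertices.

**Splitting.** To *split* a sink of weight $w$ is to replace it by $q$ twins, each with the same parents and weight $w/q$. The smallest of their clocks is exponential with rate $w$. Splitting therefore preserves the likelihood. It also preserves purchase probabilities when the twins are offered and counted together.

**Base graphs.** Following Seymour and Thomas (1993), a *haven for $k$* assigns to each set $U$ of at most $k$ vertices of $B$ a component $\kappa(U)$ of $B-U$, so that $\kappa(U)\subseteq\kappa(U')$ whenever $U'\subseteq U$. We use two graphs that have one.

*The complete base* is $K_{k,k}$, with $N=k2^k$ and $|K|=k$. Deleting fewer than $k$ vertices leaves it connected, so any choice of components is a haven.

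*The sparse base* is obtained by subdividing every edge of a Bollobás graph, where $\nu$ is the least admissible value above $6k/\alpha$. The midpoints form $R$ and the original vertices form $K$, so $N=7\nu=O(k)$.

To find a haven in the sparse base, take $U$ with $|U|\le k$. Remove the at most $3k$ edges of the cubic graph whose midpoint or an endpoint lies in $U$. If every remaining component had at most $\nu/2$ vertices, counting the edges that leave the components would give $\alpha\nu\le6k$, a contradiction. Hence exactly one component of $B-U$ contains more than half of $K$. Taking it as $\kappa(U)$ defines a haven.

**Assemblies.** An *assembly* is a disjoint union of gadgets over $B$, with their sinks possibly split, together with *extra* nodes. An extra node has no children. Its parents are all the roots of some set of gadgets, possibly the empty set. Only extra nodes are offered. Two assemblies are *similar* if they differ only in which of the two gadgets occupies each position.

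For $g\in\mathbb F_2^{E(B)}$, put $(\partial g)_u=\sum_{e\in E(u)}g_e$. Since $B$ is connected, the image of $\partial$ is the set of vectors whose coordinates sum to zero.

## A2. Technical results

### A2.1. Lemmas for the lower bounds

**Lemma A1.** *Suppose that $B$ has a haven for $k$. A formula of width $k$ has the same value on similar assemblies when its free indices, if any, are assigned to the same extra nodes.*

*Proof.* It suffices to change one gadget from $G(0)$ to $G(\mathbf 1_{c_0})$. All classes below refer to this gadget.

For $g\in\mathbb F_2^{E(B)}$, let $\pi_g$ send $(x,z)$ to $(x,z+g|_{E(x)})$. It preserves the numbering of twins and fixes all nodes outside the gadget. If $\partial g=\mathbf 1_{c_0}+\mathbf 1_u$, then $\pi_g$ is a bijection between the two assemblies with the class of $u$ removed. It preserves weights, edges, ancestry and the offer set.

Call two partial assignments $\sigma,\sigma'$ of the indices *matched* if $\sigma'=\pi_g\circ\sigma$ for some $g$ with $\partial g=\mathbf 1_{c_0}+\mathbf 1_u$ and $u\in\kappa(U)$. Here $U$ is the set of vertices whose classes contain a value of $\sigma$. We show by induction that every formula agrees on matched assignments that cover its free indices. Rules 1 and 2 are immediate.

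For rule 3, suppose that index $i$ is aggregated. Let $U'$ be the set of vertices whose classes contain a value of another index. Then $|U'|\le k-1$ and $u\in\kappa(U')$.

For each vertex $x$, choose a path in $\kappa(U')$ from $u$ to some $u_x\in\kappa(U'\cup\{x\})$. Let $g_x$ be $g$ plus the indicator of the edges of this path. Then $\partial g_x=\mathbf 1_{c_0}+\mathbf 1_{u_x}$ and $u_x\ne x$. The path avoids $U'$, so $\pi_{g_x}=\pi_g$ on the classes of $U'$.

Map the class of each $x$ by $\pi_{g_x}$, and fix the nodes outside the gadget. This defines a bijection $\pi$ between the node sets. For every node $a$, assigning $a$ and $\pi(a)$ to index $i$ gives matched assignments. The two multisets are therefore equal, which completes the induction.

Finally, identical assignments to extra nodes are matched, with $g=0$ and $u=c_0$. ∎

For a gadget and $t\in(0,\infty]$, let $Z(t)$ be the probability that the gadget holds and all its root clocks are at most $t$. Thus $Z(\infty)$ is its likelihood.

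**Lemma A2.** *The two gadgets can be named $G^+$ and $G^-$ so that, for all $w\in(0,1]$ and $t\in[1,\infty]$,*
$$Z^+(t)-Z^-(t)\ge e^{-3N}w^{|K|}.$$

*Proof.* The gadgets have the same roots. Let $\rho$ be their number. For root clocks $x$, let $\Phi_p(x)=\sum_b\max_{a\in A(b)}x_a$, where $b$ ranges over the sinks of $G(p)$. Integrating out the sink clocks gives
$$Z_p(t)=\int_{[0,t]^\rho}e^{-\sum_ax_a-w\Phi_p(x)}\,dx.\tag{3}$$

*Step 1: symmetrization.* Let $\mathcal G=\{g:\partial g=0\text{ on }R\}$. This group permutes the root coordinates by $(gx)_{(r,y)}=x_{(r,\,y+g|_{E(r)})}$. Each edge has exactly one endpoint in $R$, so $\mathcal G$ is the product over $r\in R$ of the even subgroups of $\mathbb F_2^{E(r)}$.

Let $\Omega$ be the set of $x\in[0,t]^\rho$ whose largest coordinate in each root class $r$ is at $(r,0)$. The translates of $\Omega$ under $\mathcal G$ partition the cube up to a null set. Hence
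$$Z_p(t)=\int_\Omega e^{-\sum_ax_a}\sum_{g\in\mathcal G}e^{-w\Phi_p(gx)}\,dx.$$

*Step 2: one sink class.* Fix $x\in\Omega$. For an edge $e=rc$ and $j\in\mathbb F_2$, put $m_e(j)=\max\{x_{(r,y)}:y_e=j\}$. The set is nonempty because $\deg r\ge2$. Also $m_e(1)\le m_e(0)$, because $x\in\Omega$. For $c\in K$, define
$$\phi_c(j)=\sum_{z\in\mathbb F_2^{E(c)}:\ \sum_e z_e=j}\ \max_{e\in E(c)}m_e(z_e).$$
Under $gx$, the largest parent clock of the sink $(c,z)$ is $\max_em_e(z_e+g_e)$. Therefore
$$\Phi_p(gx)=\sum_{c\in K}\phi_c\big(p_c+(\partial g)_c\big).$$

Write each maximum as $\int_0^\infty\big(1-\prod_e\mathbb 1[m_e(z_e)\le\tau]\big)d\tau$, and sum over $z$ with signs given by parity. The constant terms cancel, leaving
$$\phi_c(1)-\phi_c(0)=\int_0^\infty\prod_{e\in E(c)}\big(\mathbb 1[m_e(0)\le\tau]-\mathbb 1[m_e(1)\le\tau]\big)d\tau=(-1)^{\deg c}\,\ell_c,\tag{4}$$
where $\ell_c\ge0$ is the length of $\bigcap_{e\in E(c)}[m_e(1),m_e(0))$.

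*Step 3: the difference factorizes.* The linear map $g\mapsto(\partial g)|_K$ sends $\mathcal G$ onto the even vectors of $\mathbb F_2^K$. Hence $(p+\partial g)|_K$ covers the even vectors uniformly when $p=0$, and the odd vectors uniformly when $p=\mathbf 1_{c_0}$. It follows that
$$Z_0(t)-Z_{\mathbf 1_{c_0}}(t)=\frac{|\mathcal G|}{2^{|K|-1}}\int_\Omega e^{-\sum_ax_a}\prod_{c\in K}\big(e^{-w\phi_c(0)}-e^{-w\phi_c(1)}\big)\,dx.\tag{5}$$
By (4), the integrand has sign $(-1)^{|E(B)|}$ wherever it is nonzero. We name the gadgets according to this sign.

*Step 4: the size of the difference.* Restrict (5) to the box in which each $x_{(r,0)}$ lies in $[2/3,1]$ and all other coordinates lie in $[0,1/3]$. The box has volume $3^{-\rho}$. On it, $\ell_c\ge1/3$ and $\phi_c(j)\le2^{\deg c-1}$.

By the mean value theorem, the factor for $c$ has absolute value at least $(w/3)\exp(-2^{\deg c-1})$. Since $\sum_c2^{\deg c-1}=N-\rho$ and $\rho+|K|\le N$, the difference is at least
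$$(3e)^{-\rho}\,e^{-(N-\rho)}\,(w/6)^{|K|}\ \ge\ (6e)^{-N}w^{|K|}\ \ge\ e^{-3N}w^{|K|}.\qquad∎$$

A *positive block* consists of $m$ copies of $G^+$ and $J$ extra nodes, each a child of all the roots of these copies. All weights equal 1. A *negative block* uses $G^-$ instead. Let $T^\pm$ be the smallest clock among the extra nodes, conditioned on the block holding.

**Lemma A3.** *Let $\delta=e^{-3N}$. There is $\tau>0$ such that, for every integer $m\ge16/\delta$, some integer $J$ with $1\le J\le3mN^2/\delta$ satisfies*
$$\max\{\Pr(T^+\le\tau),\ \Pr(T^-\ge\tau)\}\le\exp\Big(-\frac{m\delta^4}{2048N^3}\Big).$$

*Proof.* Take $w=1$ and put $\psi_\pm=\log Z^\pm$. Before conditioning, the smallest extra clock is exponential with rate $J$. Given that it equals $t$, the block holds with probability $Z^\pm(t)^m$. So $T^\pm$ has density proportional to $\exp(m\psi_\pm(t)-Jt)$.

*Step 1: regularity.* The functions $\psi_\pm$ are nondecreasing. They are concave by (3) and Prékopa's theorem, because $\Phi_p$ is convex. Rescaling (3) gives
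$$Z^\pm(t)=t^\rho\int_{[0,1]^\rho}e^{-tQ_\pm(x)}dx,\qquad Q_\pm(x)=\sum_ax_a+\Phi_\pm(x)\in[0,N].$$
Let $\mathbb E_t$ and $\mathrm{Var}_t$ refer to the density proportional to $e^{-tQ_\pm}$ on the unit cube. Then $\psi_\pm'=\rho/t-\mathbb E_tQ_\pm$ and $\psi_\pm''=-\rho/t^2+\mathrm{Var}_tQ_\pm$. Consequently,
$$0\le\psi_\pm'\le N/t,\qquad -N/t^2\le\psi_\pm''\le0,\qquad|\psi_+'-\psi_-'|\le N.\tag{6}$$
The rescaled expression also shows that $\psi_+-\psi_-\to0$ as $t\to0$.

*Step 2: a point where the slopes differ.* By (6), $\psi_+-\psi_-$ is at most $\delta/2$ at $t=\delta/(2N)$. By Lemma A2 and $Z^\pm\le1$, it is at least $\delta$ at $t=1$. Hence some $\tau\in[\delta/(2N),1]$ satisfies
$$\psi_+'(\tau)-\psi_-'(\tau)\ge\delta/2.$$
Let $\beta$ be the average of these two slopes, so that $0<\beta\le2N^2/\delta$. Put $J=\lceil m\beta\rceil$. Then $J$ lies in the stated range, and $\beta\le J/m\le\beta+\delta/16$.

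*Step 3: concentration.* Let $\eta=\delta^3/(256N^3)$. For $t\ge\tau-\eta$ we have $t\ge\delta/(4N)$, so (6) gives $|\psi_\pm''|\le16N^3/\delta^2$. Each slope therefore changes by at most $\delta/16$ within distance $\eta$ of $\tau$. By concavity,
$$m\psi_+'-J\ge m\delta/8\ \text{ on }(0,\tau+\eta],\qquad m\psi_-'-J\le-m\delta/8\ \text{ on }[\tau-\eta,\infty).$$
Shifting any $t\le\tau$ to the right by $\eta$ thus multiplies the density of $T^+$ by at least $e^{m\delta\eta/8}$. Hence $\Pr(T^+\le\tau)\le e^{-m\delta\eta/8}$. Shifting to the left gives the same bound for $\Pr(T^-\ge\tau)$. ∎

### A2.2. Lemmas for the upper bounds

Fix an instance in $\mathcal I(n,\Delta)$ with $\Delta\le1/2$. Expectations in this subsection are unconditional.

Let $\zeta=-\log E-\gamma$, where $E$ is standard exponential and $\gamma$ is Euler's constant. Then $\zeta$ has mean zero, variance $\pi^2/6$, and finite moments of all orders. For $t\ge0$,
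$$\mathbb Ee^{-t\zeta}=e^{\gamma t}\,\Gamma(1+t)\le e^{t^2}.$$
The inequality holds because $\gamma t+\log\Gamma(1+t)$ and its derivative vanish at zero, while its second derivative is at most $\pi^2/6$.

The next proof uses the standard passage from dispersive order to convex order (Shaked and Shanthikumar 2007).

**Lemma A4.** *Let $\varphi(x)$ be $|x|^j$ with $j\ge1$, or $e^{-tx}$ with $t\ge0$. Then*
$$\mathbb E\varphi\big(v_b(M_b-\mu_b)/\Delta\big)\le\mathbb E\varphi(\zeta)\ \text{ for every node }b,\qquad \mathbb E\varphi(W/\theta)\le\mathbb E\varphi(\zeta).$$

*Proof.* If $A(b)$ is empty, the first claim is Jensen's inequality. Otherwise, $V_b=v_bM_b/\Delta$ is a maximum of independent exponentials with rates $\omega_a=\Delta v_a/v_b\ge1$. Put
$$\Lambda(x)=-\log\Pr(V_b\le x)=\sum_{a\in A(b)}\sum_{i\ge1}e^{-i\omega_ax}/i .$$
The function $-\log\Lambda$ has derivative at least 1, and $\Lambda(V_b)$ is standard exponential. We may therefore take $\zeta=-\log\Lambda(V_b)-\gamma$.

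Let $U=V_b-\mathbb EV_b$. Then $\zeta-U$ has mean zero and is a nondecreasing function of $V_b$. The right derivative $\varphi'(U)$ is also nondecreasing in $V_b$. Convexity and Harris's inequality give
$$\mathbb E\varphi(\zeta)-\mathbb E\varphi(U)\ge\mathbb E[\varphi'(U)(\zeta-U)]\ge0.$$

The second claim follows by convexity, since $W/\theta$ is the average of the $n$ variables in the first claim. ∎

Define recursively $Y_b=X_b+\bar M_b$, where $\bar M_b=\max_{a\in A(b)}Y_a$. The map $X\mapsto Y$ is the inverse of Stanley's (1986) transfer map. It is a bijection from the positive orthant to the region where $D$ holds. It preserves volume because it is a composition of shears. For every measurable $\chi\ge0$, changing variables gives
$$\mathbb E\big[\chi(X)\,\mathbb 1[D\text{ holds}]\big]=\mathbb E\Big[\chi(Y)\,e^{-\sum_bv_b\bar M_b}\Big].\tag{7}$$

Put $\xi=\max_av_aX_a$, so that $\mathbb E\xi=H_n$. Also put $\lambda_*=\exp(-\sum_bv_b\mu_b)$.

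**Lemma A5.** *For every $b$, we have $0\le v_b(\bar M_b-M_b)\le2\Delta^2\xi$. Moreover,*
$$e^{-2\theta^2H_n/n}\;\mathbb Ee^{-W}\ \le\ \lambda(D)/\lambda_*\ \le\ \mathbb Ee^{-W}\ \le\ e^{\theta^2}.$$

*Proof.* Since $Y\ge X$, we have $\bar M_b\ge M_b$. Unwinding the recursion writes $\bar M_b=X_{a_1}+X_{a_2}+\cdots$ along a chain with $a_1\in A(b)$ and $a_{i+1}\in A(a_i)$. The first term is at most $M_b$, and $v_bX_{a_i}\le\Delta^i\xi$. Summing over $i\ge2$ proves the first claim.

By (7) with $\chi=1$, the ratio $\lambda(D)/\lambda_*$ lies between $\mathbb E[e^{-W}e^{-2n\Delta^2\xi}]$ and $\mathbb Ee^{-W}$. Both factors in the first expectation are bounded and nonincreasing in the clocks. Harris's and Jensen's inequalities give the lower bound. The last inequality follows from Lemma A4. ∎

### A2.3. Proofs of the results in Sections 3 and 4

**Proof of Proposition 1.** *Lower bounds.* Use the complete base, so that $N=k2^k\le n$. In each case below, we pad with isolated nodes to reach $n$ nodes.

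Suppose that $\theta\le2N$. Take one gadget with $w=\theta/(2N)$, and split each sink into $q=\lfloor n/N\rfloor\ge n/(2N)$ twins. Then $w/q\le\Delta$. Likelihoods are at most 1, so by Lemma A2 the log-likelihoods of the two gadgets differ by at least $e^{-3N}(\theta/(2N))^k$.

Suppose that $\theta>2N$. Take $\lfloor\theta/(2N)\rfloor$ copies of one gadget with $w=1$, and split each sink into $\lceil1/\Delta\rceil\le2/\Delta$ twins. This uses at most $n$ nodes. Likelihoods multiply over components, so the two choices of gadget give log-likelihoods that differ by at least $e^{-3N}\theta/(4N)$.

By Lemma A1, a formula of width $k$ errs by at least half the difference on one of the two instances. This proves both lower bounds, using $\theta^k\ge\theta$ in the range $1\le\theta\le2N$.

*Upper bound.* Here $\Delta\le1/n\le1/2$. Expand $\mathbb EW^j$ as a sum over nodes $b_1,\dots,b_j$. Each summand is a function of their weights and of the joint distribution function
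$$\Pr(M_{b_i}\le t_i\text{ for all }i)=\prod_{a\in\mathcal N}\Big(1-\exp\big(-v_a\min\{t_i:a\in A(b_i)\}\big)\Big),$$
where $\min\emptyset=\infty$. This uses $j+1\le k$ indices. The factor $\lambda_*$ uses two, so $\lambda_k$ has width $k$.

Taylor's theorem, the Cauchy–Schwarz inequality and Lemma A4 give, for $\theta\le1$,
$$\Big|\mathbb Ee^{-W}-\sum_{j<k}\frac{\mathbb E(-W)^j}{j!}\Big|\le\frac{\mathbb E\big[|W|^k(1+e^{-W})\big]}{k!}\le\frac{(1+e^2)\,(\mathbb E\zeta^{2k})^{1/2}}{k!}\,\theta^k=:C_k\theta^k .$$
By Jensen's inequality, $\mathbb Ee^{-W}\ge1$. The logarithm is 1-Lipschitz on $[1,\infty)$, so (1) gives
$$\big|\log(\lambda_k/\lambda_*)-\log\mathbb Ee^{-W}\big|\le C_k\theta^k.$$
Lemma A5 completes the proof. ∎

**Proof of Proposition 2.** Use the sparse base, so that $N=O(k)$. Apply Lemma A3 with
$$m=\big\lceil2048N^3\delta^{-4}\log(s/\epsilon)\big\rceil\ge16/\delta .$$
Instance $i$ is the disjoint union of $s$ blocks, of which block $i$ is negative and the others are positive. Let $S_j$ be the set of extra nodes of block $j$.

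Conditioning on the union is the same as conditioning each block separately. By Lemma A3 and a union bound, the following holds with probability at least $1-\epsilon$: the first clock of $S_i$ is below $\tau$, and the first clock of every other $S_j$ is above $\tau$. This proves (a).

The number of nodes so far is
$$n_0=s(mN+J)\le e^{O(k)}s\log(s/\epsilon).$$
Split every sink, including the offered nodes, into $\lceil1/\Delta\rceil\le2/\Delta$ twins. Each sink then has weight at most $\Delta$. There are at most $2n_0/\Delta$ nodes, which is at most $n$ for a suitable absolute constant $C$. Pad with isolated, unoffered nodes of weight 1.

These operations preserve (a), and all weights equal 1 when $\Delta=1$. The $s$ instances are similar assemblies, so Lemma A1 gives (b). ∎

**Proof of Proposition 3.** Write $h=h_D(S)$ and $V=\sum_bv_b|\bar M_b-\mu_b|$. Lemmas A4 and A5 give
$$\mathbb EV\le\theta\,\mathbb E|\zeta|+2\theta^2H_n/n\le u.$$

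No head is an ancestor of another, so the clocks outside $h$ determine $(\bar M_b)_{b\in h}$. Given these clocks, the variables $Y_b$ for $b\in h$ are independent exponentials of rate $v_b$, shifted by $\bar M_b$.

Couple each $Y_b$, independently and maximally, with an exponential $Y_b'$ of the same rate shifted by $\mu_b$. The two agree with conditional probability $e^{-v_b|\bar M_b-\mu_b|}$. By Jensen's inequality, the event $\mathcal A$ that all pairs agree has probability $p\ge e^{-u}$.

For $a\in h$, let $\mathcal A_a$ be the event that $\mathcal A$ occurs and $a$ minimizes $Y$ over $h$. The minimizer of $Y$ over $S$ is always a head. So (7) and Lemma A5 give
$$f(a)\ge e^{-\theta^2}\,\mathbb E\big[e^{-V}\mathbb 1_{\mathcal A_a}\big].$$

The conditional law of $Y'$ does not depend on the outside clocks, and $g^*(a)$ is the probability that $a$ minimizes $Y'$. Hence $g^*(a)\ge\Pr(\mathcal A_a)$, so $g^*(a)$ obeys the same lower bound as $f(a)$. Summing over $a$ and applying Jensen's inequality conditionally on $\mathcal A$,
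$$1-d(f,g^*)\ge e^{-\theta^2}\,\mathbb E\big[e^{-V}\mathbb 1_{\mathcal A}\big]\ge e^{-\theta^2}p\,e^{-u/p}\ge\exp(-\theta^2-u-ue^u).\qquad∎$$

**Proof of Corollary 1.** Let $s=\lfloor\theta/(2C^k\log\theta)\rfloor$. If $s<2$, the right side of (2) is negative. Otherwise $s\le\theta$, and Proposition 2 applies with $\epsilon=1/s$. The common prediction gives some $S_i$ mass at most $1/s$, so the error on instance $i$ is at least $1-2/s$. Since $s\ge\theta/(4C^k\log\theta)$, inequality (2) follows.

Thus $P_k\to1$ when $\theta\to\infty$. Proposition 3 shows that $P_k\to0$ when $\theta\to0$. It also shows that $P_k$ stays away from 1 along any subsequence on which $\theta$ is bounded.

It remains to show that $P_k$ stays away from 0 when $\theta\ge\theta_0>0$ and $n$ is large. Take the two unsplit instances in the proof of Proposition 2, with $s=2$ and $\epsilon=1/4$. Their size $n_0$ depends only on $k$. Give every sink, offered or not, weight $w$.

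The difference between the two values of $f(S_1)$ is a rational function of $w$, and it is at least $1/2$ at $w=1$. It therefore has finitely many zeros. Fix a positive $w\le\min\{1,\theta_0/(2n_0)\}$ at which it equals some $\omega\ne0$.

For $n\ge n_0$, split each sink into $\lfloor n/n_0\rfloor$ twins and pad. Each twin has weight at most $\theta_0/n\le\Delta$. Lemma A1 gives $P_k\ge|\omega|/2$. ∎

**Proof of Proposition 4.** Suppose that $\theta\log n\to0$, and let $g_0$ be the plain MNL distribution on the heads. Since $v_a\le v(\Psi(a))\le(1+\theta)v_a$, we have $d(\hat f,g_0)\le\theta$. Coupling shifted with unshifted exponentials, and using $v_bM_b\le\Delta\xi$, gives
$$d(g_0,g^*)\le\sum_bv_b\mu_b\le\theta H_n.$$
With Proposition 3, it follows that $d(f,\hat f)=O(\theta\log n)\to0$.

For the converse, let $m=\lfloor n/3\rfloor$ and $\beta=\min\{1,m\Delta\}$. Take $m$ roots of weight 1, a set $S_1$ of $m$ sinks below all of them, and a set $S_2$ of $m$ isolated nodes. Give weight $\beta/m$ to each node of $S=S_1\cup S_2$, and pad. Then $\hat f(S_1)=1/2$.

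Let $T$ be the largest of the $m$ root clocks, so that $\mathbb Ee^{-\beta T}=\prod_{j\le m}j/(j+\beta)$. Then
$$f(S_1)=\frac{\mathbb Ee^{-2\beta T}}{2\,\mathbb Ee^{-\beta T}}=\frac12\prod_{j=1}^m\frac{j+\beta}{j+2\beta}\le\frac12e^{-\beta H_m/3}.$$
If $\theta\log n$ stays away from 0 along a subsequence, then so does $\beta H_m$, and hence so does the error. ∎

**Proof of Corollary 2.** Take the unsplit instances in the proof of Proposition 2 with $s=2$. Merge $S_1$ into one node $a$ of weight $J$, the full-price copy of the available product. Merge $S_2$ into the no-purchase option $a_0$, also of weight $J$. Merging is the reverse of splitting, so (b) holds.

For every node other than $a_0$, add a promoted copy of weight 1 with edges to all the original nodes. This gives (a). It also preserves (b). Indeed, given the largest promoted clock, memorylessness shows that the original clocks, measured from that time, have the same conditional law as before.

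For (c), place each promoted copy of a gadget node in the class of that node, and let $\pi_g$ move the two together. The maps $\pi_g$ still preserve weights, edges and ancestry. They fix $a$, its promoted copy and $a_0$, so the proof of Lemma A1 applies to both offers. ∎
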